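\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\rel}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Dimension Thresholds for Model Checking\\ Markov Chains as Distribution Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with rational transition matrix $M$ and rational initial distribution $\mu$ generates the sequence of distributions $(\mu, M\mu, M^2\mu, \dots)$. One can ask whether this sequence satisfies an $\omega$-regular property whose atomic propositions are semialgebraic sets. Aghamov \emph{et al.}\ showed that this is decidable when the sets have intrinsic dimension at most $1$ or linear dimension at most $4$, and when the chain has dynamical dimension at most $3$. We raise the bound on the intrinsic dimension to $2$ and prove that none of the three bounds can be raised further: the problem is undecidable for one ergodic chain with five states and one fixed collection of sets of intrinsic dimension at most $3$. More generally, for every rational linear dynamical system and every $d$, we determine whether model checking against sets of intrinsic dimension at most $d$ is decidable. The decidability results use the algorithms for the Skolem problem and for Positivity of simple recurrences given in preprints of December 2026. The undecidability results do not depend on those preprints.
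\end{abstract}

\section{Introduction}
In probabilistic verification, a Markov chain usually stands for a measure on the runs of a transition system, and the task is to find the probability of a set of runs \cite[Chapter 10]{BK}. Some questions are not of this kind. Suppose that a chain describes how customers move between providers from one month to the next. We may wish to know whether each month in which one provider holds under a third of the market is followed by a month in which it holds over half. This is a property of the sequence of \emph{distributions} $\mu, M\mu, M^2\mu, \dots$, on which the transition matrix $M$ acts deterministically.

Early procedures for such properties were approximate \cite{AAGT} or made spectral assumptions \cite{KVAK,KA}. Aghamov, Baier, Karimov, Nieuwveld, Ouaknine, Piribauer and Vahanwala \cite{source} studied the exact problem within the theory of linear dynamical systems, and we adopt their setting.

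A linear dynamical system (LDS) is a pair $(v,A)$ with $v \in \rat^d$ and $A \in \rat^{d\times d}$. Let $\mathcal{T}$ be a finite collection of semialgebraic subsets of $\rel^d$, called targets. The characteristic word of $(v,A)$ is the infinite word over $2^{\mathcal{T}}$ whose $n$-th letter lists the targets containing $A^nv$. Given $(v,A,\mathcal{T},\mathcal{L})$ with $\mathcal{L}$ an $\omega$-regular language, the model-checking problem is to decide whether this word lies in $\mathcal{L}$. A Markov chain is an LDS $(\mu,M)$ in which $\mu$ and all columns of $M$ are distributions.

Two special cases concern a linear recurrence sequence (LRS). The Skolem problem asks whether some term is zero, and the Positivity problem whether all terms are non-negative. Preprints of December 2026 give algorithms for the former in all orders \cite{Baccetti,SkolemDec}, and for the latter when the characteristic roots are distinct \cite{Baccetti,HeJian}. As noted in \cite{HeJian}, a reduction of Karimov \emph{et al.}\ \cite{power} then settles model checking for diagonalisable matrices.

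These advances leave open the case of matrices that are not diagonalisable. Here Positivity is at least as hard as open problems in Diophantine approximation \cite{OW}, and sign patterns need not be almost periodic \cite{AKKOW}, although model checking the sign pattern of a single LRS of order at most four is decidable \cite{noisy}. The lower bounds in \cite{source,OW} are reductions from number-theoretic problems and do not exclude an algorithm. We determine where algorithms cease to exist.

\subsection*{Our contributions}
Three parameters are used in \cite{source}. The \emph{intrinsic dimension} of a target is its dimension as a semialgebraic set, and its \emph{linear dimension} is that of its linear span. The \emph{dynamical dimension} of a stochastic matrix counts, with algebraic multiplicity, the eigenvalues $\lambda$ with $0<|\lambda|<1$.

\begin{theorem}[Main result of \cite{source}]
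\label{old}
Model checking Markov chains is decidable for instances in which every target has intrinsic dimension at most $1$ or linear dimension at most $4$, and for instances of dynamical dimension at most $3$.
\end{theorem}

Our results are governed by the following spectral data.

\begin{definition}
The \emph{minimal polynomial} of $(v,A)$ is the monic polynomial $\chi$ of least degree with $\chi(A)v=0$. Its non-zero roots are the \emph{modes} of $(v,A)$. A mode $\lambda$ is \emph{repeated} if it is a multiple root of $\chi$, and \emph{rotating} if $\lambda/|\lambda|$ is not a root of unity. The system is \emph{wild} if it has a repeated mode and a rotating mode, which may coincide. Its \emph{rank} is the largest number of multiplicatively independent modes.
\end{definition}

The next two theorems use the December 2026 algorithms, which we state as Theorem~\ref{recent}.

\begin{theorem}[Auxiliary decidability result]
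\label{aux}
Model checking LDS is decidable for instances $(v,A,\mathcal{T},\mathcal{L})$ in which
\begin{itemize}
\item[(a)] $(v,A)$ is not wild, or
\item[(b)] every target has intrinsic dimension at most the rank of $(v,A)$.
\end{itemize}
\end{theorem}

Part (a) only collects known results. Wild Markov chains turn out to have rank at least $2$, and this leads to our improvement of Theorem~\ref{old}.

\begin{theorem}[Main decidability result]
\label{main}
Model checking Markov chains is decidable for instances $(\mu,M,\mathcal{T},\mathcal{L})$ in which
\begin{itemize}
\item[(a)] every target has intrinsic dimension at most $2$ or linear dimension at most $4$, or
\item[(b)] $(\mu,M)$ is not wild, as is the case whenever $M$ has dynamical dimension at most $3$.
\end{itemize}
\end{theorem}

Some progress on the Skolem problem is necessary for (a), because its order-$5$ case reduces to reachability of two-dimensional targets in Markov chains \cite{source}. For chains with a repeated mode, however, we also handle two-dimensional targets without Theorem~\ref{recent} (Prop.~\ref{baker}).

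Most of our work goes into the converse, which is independent of Theorem~\ref{recent}. Every wild system is undecidable as soon as the targets exceed the bound of Theorem~\ref{aux}(b).

\begin{theorem}[First hardness result]
\label{hard}
For every wild LDS of rank $r$ there is a fixed collection $\mathcal{T}$ of targets of intrinsic dimension at most $r+1$ such that it is undecidable whether the characteristic word satisfies a given LTL formula. This holds even for formulas that define prefix-independent languages.
\end{theorem}

\begin{theorem}[Second hardness result]
\label{five}
LTL model checking is undecidable for
\begin{itemize}
\item[(a)] a fixed ergodic Markov chain with five states and dynamical dimension $4$, with fixed targets of intrinsic dimension at most $3$;
\item[(b)] a fixed LDS in $\rat^4$, with fixed targets of intrinsic dimension at most $2$.
\end{itemize}
\end{theorem}

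Chains with at most four states are covered by Theorem~\ref{old}, so five states is the minimum. Likewise, (b) shows that both bounds in the theorem of Karimov \emph{et al.}\ \cite{loops} for general LDS, namely intrinsic dimension $1$ and linear dimension $3$, are optimal. Theorems~\ref{aux}--\ref{five} together give the following classification, whose decidable cases use Theorem~\ref{recent}.

\begin{corollary}
\begin{enumerate}
\item Model checking Markov chains of dynamical dimension at most $d_0$ against targets of intrinsic dimension at most $d_1$ and linear dimension at most $d_2$ is decidable if and only if $d_0\le 3$ or $d_1\le 2$ or $d_2\le 4$.
\item For a fixed LDS, model checking against targets of intrinsic dimension at most $d_1$ is undecidable if and only if the system is wild and $d_1$ exceeds its rank.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{hard} draws on several earlier ideas. Comparing an irrational rotation with the time $n$ is the mechanism behind the examples of \cite{OW,AKKOW}. Hilbert's tenth problem was used for LDS with a semialgebraic \emph{set} of initial points in \cite{survey}. Undecidability through an abundance of finite patterns appears in \cite{rich}, for first-order theories that include addition. Obtaining multiplication from least common multiples goes back to Robinson \cite{Robinson}, and studying a curve where its slope is nearly rational is a standard device in lattice-point counting \cite{Huxley}. Our contribution is to make a single orbit of a single rotation display any prescribed pattern of arithmetic progressions, in a way that a finite automaton can verify.

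Sec.~\ref{background} collects background material. Secs.~\ref{decidability} and~\ref{hardness} contain the decidability and hardness proofs, and Sec.~\ref{discussion} discusses what remains open.

\section{Mathematical background}
\label{background}
We write $\|x\|$ for the distance from $x\in\rel$ to the nearest integer, and $\ii$ for the imaginary unit.

\subsection{Logic and automata over infinite words}
We view a word over $2^{\mathcal{T}}$ as the structure $(\nat,<)$ with one unary predicate for each target. A first-order sentence over this signature can be effectively translated into an equivalent LTL formula, and hence into an automaton; see \cite{DG}. A language is \emph{prefix-independent} if adding or removing a finite prefix never affects membership. We can decide whether a given ultimately periodic word lies in a given $\omega$-regular language. A known finite prefix of a word can be discarded by passing to a left quotient of the language.

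\subsection{Semialgebraic sets}
Semialgebraic sets are defined by Boolean combinations of polynomial inequalities with integer coefficients. By effective quantifier elimination, we may also use quantifiers, algebraic constants, moduli of complex numbers, and rational powers of positive quantities. The intrinsic dimension of a semialgebraic subset of $\rel^d$ equals the dimension of its Zariski closure in $\com^d$ \cite[Sec.~2.8]{BCR}.

\begin{lemma}
\label{relation}
Let $T$ be semialgebraic, and let $\psi_1,\dots,\psi_l$ be rational functions with complex algebraic coefficients whose denominators have no zero in $T$. If $T$ has intrinsic dimension less than $l$, we can compute a non-zero polynomial $f$ with algebraic coefficients such that $f(\psi_1,\dots,\psi_l)=0$ on $T$. If instead the $\psi_i$ are linear forms and $T$ has linear dimension less than $l$, we can compute a non-zero linear form $f$ with this property.
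\end{lemma}
\begin{proof}
In the first case, the $\psi_i$ are algebraically dependent on each irreducible component of the Zariski closure of $T$. Multiplying the relations gives a suitable $f$ over $\com$. In the second case, the $\psi_i$ are linearly dependent on the span of $T$. In both cases, the coefficient vectors of suitable polynomials of bounded degree form a semialgebraic set, which contains an algebraic point if it is non-empty. We enumerate candidates and test them by quantifier elimination.
\qed
\end{proof}

\subsection{Modes and recurrence sequences}
Let $\chi$ be the minimal polynomial of $(v,A)$. It has rational coefficients and divides the characteristic polynomial of $A$. For $n\ge\deg\chi$ we have
\begin{equation}
\label{closed}
A^nv=\sum_{\xi} p_\xi(n)\,\xi^n,
\end{equation}
where $\xi$ ranges over the modes and each $p_\xi$ is a computable vector of polynomials with algebraic coefficients. Conversely, the modes can be read off the orbit.

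\begin{lemma}
\label{forms}
Let $\xi$ be a mode of multiplicity $e$, and let $0\le i<e$. We can compute a linear form $\varphi_{\xi,i}$ with algebraic coefficients such that $\varphi_{\xi,i}(A^nv)=n^i\xi^n$ for all $n\in\nat$.
\end{lemma}
\begin{proof}
The vectors $A^nv$ with $n<\deg\chi$ are linearly independent, so we can choose a form satisfying the identity for those $n$. Both sides obey the recurrence with characteristic polynomial $\chi$.
\qed
\end{proof}

If $\xi$ is repeated, the function $\nu=\varphi_{\xi,1}/\varphi_{\xi,0}$ therefore satisfies
\begin{equation}
\label{time}
\nu(A^nv)=n\qquad\text{for all } n\in\nat.
\end{equation}
The multiplicative relations among algebraic numbers are computable \cite{Masser}. Hence we can compute the rank and test for wildness.

\begin{theorem}[{\cite[Theorems 1.1 and 6.1]{Baccetti}}]
\label{recent}
Given an integer LRS, we can compute its zero set as the union of a finite set and finitely many arithmetic progressions. If its characteristic roots are distinct and non-zero, we can decide whether all its terms are non-negative.
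\end{theorem}

The two assertions are also proved in \cite[Theorem 1.1]{SkolemDec} and \cite[Theorem 1.1]{HeJian}, respectively. The proofs in \cite{Baccetti,HeJian} build on an arithmetic inequality from OpenAI's 2026 work on Vojta's conjecture.

\begin{theorem}[\cite{power}]
\label{diag}
Model checking LDS with a diagonalisable matrix is decidable with an oracle for Positivity of integer LRS with distinct characteristic roots.
\end{theorem}

Consider $u_n=\sum_i f_i(n)\beta_i^n$, where the $\beta_i$ are distinct non-zero algebraic numbers and the $f_i$ are polynomials with algebraic coefficients, not all zero. We call $u$ \emph{non-degenerate} if no $\beta_i/\beta_j$ with $i\ne j$ is a root of unity. In that case $u$ has finitely many zeros, by the Skolem--Mahler--Lech theorem \cite{EPSW}. Theorem~\ref{recent} lets us list them. Indeed, the norm of $u_n$ from a number field containing the data down to $\rat$ is a rational LRS with the same zeros, and multiplying it by a suitable $ab^n$ makes it an integer LRS.

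\subsection{Diophantine approximation}
We use three classical facts; see \cite{HW,Schmidt}.
\begin{itemize}
\item (Dirichlet.) For all real $x$ and $X>1$ there are integers $p,q$ with $1\le q<X$ and $|qx-p|\le 1/X$.
\item If $Q$ is the denominator of a convergent of an irrational $\theta$, then $\|q\theta\|>1/(2Q)$ for $1\le q<Q$.
\item (Kronecker.) If $\omega_1,\dots,\omega_k$ are linearly independent over $\rat$, the points $(u\omega_1,\dots,u\omega_k)$ with $u\ge0$ are dense in $(\rel/\intg)^k$. By compactness, for each $\varepsilon>0$ a bounded range of $u$ already gives an $\varepsilon$-dense set.
\end{itemize}
We also need a standard count. A point of a planar lattice is \emph{primitive} if its coordinates in a lattice basis are coprime.

\begin{lemma}
\label{primitive}
Let $\Omega\subseteq\rel^2$ be a rectangle of area $|\Omega|>0$. There is $\varepsilon>0$ such that every lattice $\Lambda$ containing two independent vectors of length at most $\varepsilon$ has at least $|\Omega|/(4\det\Lambda)$ primitive points in $\Omega$.
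\end{lemma}
\begin{proof}
Write $\Delta=\det\Lambda$. A reduced basis $u,w$ satisfies $|u|,|w|\le\varepsilon$ and $\Delta\le|u||w|\le2\Delta$. For each fixed integer $g\ge1$, tiling by fundamental parallelograms shows that $g\Lambda$ has $(|\Omega|+o(1))/(g^2\Delta)$ points in $\Omega$, uniformly as $\varepsilon\to0$.

Let $R$ bound the lengths of the points of $\Omega$. If $xu+yw\in\Omega$, Cramer's rule gives $|x|\le X=2R/|u|$ and $|y|\le Y=2R/|w|$. We have $XY\le4R^2/\Delta$ and $X,Y\ge 2R/\varepsilon$. So the points with $xy=0$ number at most $2X+2Y+1=o(1/\Delta)$. Those with $xy\ne0$ and $\gcd(x,y)>D$ number at most $\sum_{g>D}4XY/g^2\le16R^2/(D\Delta)$. Fix an integer $D$ with $16R^2/D\le|\Omega|/20$. The number of primitive points in $\Omega$ is then at least
\[
\frac{|\Omega|}{\Delta}\Bigl(1-\sum_{g=2}^{D}\frac1{g^2}-\frac1{20}-o(1)\Bigr).
\]
Since $\sum_{g\ge2}g^{-2}<0.65$, the claim follows.
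\qed
\end{proof}

\section{Proofs of the decidability results}
\label{decidability}
The argument has three steps.
\begin{enumerate}
\item Lemma~\ref{mild} disposes of systems that are not wild, whatever the targets.
\item Lemma~\ref{visits} shows that a wild system visits a target of small dimension finitely often, at computable times.
\item Lemma~\ref{chains} shows that for a wild Markov chain, all targets allowed in Theorem~\ref{main}(a) are small enough for this conclusion.
\end{enumerate}

\begin{lemma}
\label{mild}
Model checking is decidable for LDS that are not wild.
\end{lemma}
\begin{proof}
Suppose first that no mode is rotating. Choose $c\ge1$ such that $\xi^c$ is a positive real for every mode $\xi$. Let $p$ be a polynomial in the description of a target, and let $0\le b<c$. By (\ref{closed}), for $n\ge\deg\chi$ the value $p(A^{cn+b}v)$ is a real exponential polynomial in $n$ with positive algebraic bases. It is either identically zero or has the sign of its dominant term from a computable point on. Hence the characteristic word is effectively ultimately periodic.

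Otherwise there is a mode, and no mode is repeated. Then $\chi=X^e\chi_0$ with $\chi_0$ squarefree of degree $l\ge1$. The companion matrix $C$ of $\chi_0$ is rational and diagonalisable. The matrix $B$ with columns $A^ev,\dots,A^{e+l-1}v$ satisfies $AB=BC$, so $A^{e+n}v=BC^n\mathbf{e}_1$. We discard the first $e$ letters, replace each target by its preimage under $B$, and apply Theorems~\ref{recent} and~\ref{diag}.
\qed
\end{proof}

The next lemma exploits a target that is small relative to the orbit, as is done for linear targets in \cite{BV}.

\begin{lemma}
\label{visits}
Let $(v,A)$ be wild of rank $r$, and let $T$ have intrinsic dimension at most $r$. Then $\{n: A^nv\in T\}$ is finite and computable.
\end{lemma}
\begin{proof}
Choose multiplicatively independent modes $\xi_1,\dots,\xi_r$, and take $\nu$ as in (\ref{time}). The denominator of $\nu$ does not vanish on the orbit, so we may remove its zeros from $T$. Apply Lemma~\ref{relation} to the $r+1$ functions $\varphi_{\xi_1,0},\dots,\varphi_{\xi_r,0},\nu$. We obtain $f\neq0$ such that
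\[
A^nv\in T\quad\Longrightarrow\quad u_n:=f(\xi_1^n,\dots,\xi_r^n,n)=0 .
\]
The bases of $u$ are monomials in $\xi_1,\dots,\xi_r$. By independence, the quotient of two distinct monomials is not a root of unity. Thus $u$ is non-degenerate. We list its zeros and test each of them.
\qed
\end{proof}

If every target is visited at finitely many known times, then the characteristic word is a known ultimately periodic word. Lemmata~\ref{mild} and~\ref{visits} therefore prove Theorem~\ref{aux}.

\begin{lemma}
\label{chains}
Let $(\mu,M)$ be a wild Markov chain.
\begin{enumerate}
\item Every rotating mode $\lambda$ has $|\lambda|<1$, and $\lambda,\bar\lambda$ are multiplicatively independent. In particular, the rank is at least $2$.
\item The dynamical dimension of $M$ is at least $4$.
\item If $T$ has linear dimension at most $4$, then $\{n:M^n\mu\in T\}$ is finite and computable.
\end{enumerate}
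\end{lemma}
\begin{proof}
The eigenvalues of a stochastic matrix have modulus at most $1$, and those of modulus $1$ are roots of unity (see \cite[Sec.~2.4]{source}). So $|\lambda|<1$. If $\lambda^a\bar\lambda^b=1$, taking moduli gives $b=-a$. Then $(\lambda/|\lambda|)^{2a}=1$, so $a=0$. This proves (1).

Summing the entries of $\chi(M)\mu=0$ gives $\chi(1)=0$, so $1$ is a mode. Let $\xi$ be a repeated mode. The orbit is bounded, so $|\xi|<1$ by Lemma~\ref{forms}. Consider the five sequences
\begin{align*}
&1,\ \xi^n,\ n\xi^n,\ \bar\xi^n,\ n\bar\xi^n &&\text{if $\xi$ is rotating,}\\
&1,\ \xi^n,\ n\xi^n,\ \lambda^n,\ \bar\lambda^n &&\text{otherwise, with $\lambda$ a rotating mode.}
\end{align*}
In both cases the last four account for four roots of $\chi$, counted with multiplicity, of modulus strictly between $0$ and $1$. This proves (2).

In both cases, moreover, no quotient of two distinct bases is a root of unity. Every non-trivial linear combination of the five sequences with algebraic coefficients is thus non-degenerate. By Lemma~\ref{forms}, the sequences are the values of five linear forms on the orbit. Lemma~\ref{relation} gives a non-trivial combination of these forms that vanishes on $T$. We finish as in Lemma~\ref{visits}, which proves (3).
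\qed
\end{proof}

Theorem~\ref{main} follows. Part (b) is Lemma~\ref{mild} together with Lemma~\ref{chains}(2). For part (a) we may assume that the chain is wild. Each target is then visited at finitely many computable times, by Lemma~\ref{visits} and Lemma~\ref{chains}(1), or by Lemma~\ref{chains}(3).

We close this section by showing that the recent algorithms are needed for two-dimensional targets only when no mode is repeated.

\begin{proposition}
\label{baker}
For Markov chains with a repeated mode and targets of intrinsic dimension at most $2$, model checking can be decided without Theorem~\ref{recent}.
\end{proposition}
\begin{proof}
If no mode is rotating, the first half of the proof of Lemma~\ref{mild} applies. Otherwise let $\lambda$ be rotating, and let $T$ be a target. As in Lemma~\ref{visits}, we compute $f\ne0$ such that $u_n=f(\lambda^n,\bar\lambda^n,n)$ vanishes whenever $M^n\mu\in T$. It suffices to bound the zeros of $u$. All implied constants below are computable.

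Let $f_e$ be the non-zero homogeneous part of $f$ of least degree $e$ in the first two variables. Put $g(z,w)=f_e(z,1,w)\ne0$ and $\alpha=\lambda/\bar\lambda$. Then
\[
|u_n|\,|\lambda|^{-en}=|g(\alpha^n,n)|+O(n^{\deg f}|\lambda|^n).
\]
For large $n$, the leading coefficient of $g(z,n)$ in $z$ is bounded away from $0$, and each root $\beta$ has bounded degree and logarithmic Weil height $h(\beta)=O(\log n)$. As $\alpha$ is not a root of unity, $h(\alpha^n)=nh(\alpha)$ grows linearly, so $\alpha^n\ne\beta$ beyond a computable point. For such $n$ and $\beta\neq0$, Matveev's form of Baker's theorem \cite{Matveev} states that
\[
\log|\alpha^n\beta^{-1}-1|\ge-C(1+h(\alpha))(1+h(\beta))\log n,
\]
with $C$ computable from the degree of $\rat(\alpha,\beta)$. We use this if $|\beta|\ge1/2$, and $|\alpha^n-\beta|\ge1/2$ otherwise. Hence $|g(\alpha^n,n)|\ge\exp(-O(\log^2n))$. Since $|\lambda|<1$, we have $u_n\ne0$ beyond a computable point.
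\qed
\end{proof}

\section{Proofs of the hardness results}
\label{hardness}

\subsection{First hardness result}
The proof is organised around the following notion. Informally, each $P_j$ ticks regularly as long as no error $E$ is signalled, and all combinations of periods and phases eventually occur, up to scaling and a small perturbation.

\begin{definition}
Subsets $E,P_1,\dots,P_k$ of $\nat$ form a \emph{family of $k$ clocks} if the following hold.
\begin{itemize}
\item[(C1)] If a real interval $I$ is disjoint from $E$, then for each $j$ the elements of $P_j\cap I$ are equally spaced.
\item[(C2)] Let $\delta_1,\dots,\delta_k,L,\varepsilon>0$ and $\rho_1,\dots,\rho_k\in\rel$. There are arbitrarily large reals $s$ for which the following holds, for some $h>0$ and some $\delta_j',\rho_j'$ within $\varepsilon$ of $\delta_j,\rho_j$. The interval $I=[s,s+hL]$ is disjoint from $E$, and
\[
P_j\cap I=\bigl(s+h(\rho_j'+\delta_j'\intg)\bigr)\cap I\qquad(1\le j\le k).
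\]
\end{itemize}
\end{definition}

We again proceed in three steps.
\begin{enumerate}
\item Lemma~\ref{logic} encodes Hilbert's tenth problem in any family of sufficiently many clocks.
\item Lemma~\ref{slopes} finds times at which $k$ perturbations of an irrational rotation all advance at nearly rational rates.
\item Lemma~\ref{clocks} uses those times to build a family of clocks from the rotation.
\end{enumerate}

\begin{lemma}
\label{logic}
There are an integer $k$ and an undecidable set $W$ of positive integers with the following property. Given $m\ge1$, we can compute a first-order formula $\psi_m(s,t)$ over $<,E,P_1,\dots,P_k$, with all quantifiers restricted to $[s,t]$, such that in every family of $k$ clocks:
\begin{itemize}
\item if $\psi_m(s,t)$ holds for some $s,t$, then $m\in W$;
\item if $m\in W$, then $\psi_m(s,t)$ holds for pairs with arbitrarily large $s$.
\end{itemize}
\end{lemma}
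\begin{proof}
\emph{Arithmetic.} Let $W$ be a recursively enumerable undecidable set of positive integers. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there are non-zero polynomials $f,g$ with coefficients in $\nat$ such that $m\in W$ if and only if $f(m,\mathbf{x})=g(m,\mathbf{x})$ has a solution in positive integers. With extra variables, this equation becomes a fixed system of constraints over $\nat$, with one variable set to $m$. Each constraint is either definable from the order (such as $u=0$, $u=1$, $u=v$, $u\ge1$) or has one of the forms
\[
\text{(i)}\ \ u+w=2v,\qquad\qquad\text{(ii)}\ \ u\ge1\ \wedge\ w=u(u+1).
\]
Indeed, $x+y=z$ is expressed by $0+x'=2x$, $0+y'=2y$ and $x'+y'=2z$. For positive $x,y$, the equation $xy=z$ is equivalent to
\[
(x+y)(x+y+1)=x(x+1)+y(y+1)+2z .
\]

\emph{Finite structures.} Consider structures $(\{0,\dots,n\},<,B_1,\dots,B_l)$, with one unary predicate for each constraint (i) and two for each constraint (ii). Let $\vartheta_m$ be the sentence that quantifies the variables existentially, sets the distinguished one to the $m$-th successor of $0$, and expresses (i) and (ii) as follows.
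\begin{itemize}
\item[(i)] Either $u=v=w$, or $u,v,w$ are three consecutive elements of $B$, in increasing or decreasing order.
\item[(ii)] The first two elements of $B$ are $0,u$, the first two elements of $B'$ are $0,u+1$, and $w$ is the least positive element of $B\cap B'$.
\end{itemize}
Here $B$ and $B'$ are the predicates belonging to the constraint. If each $B_j$ is equally spaced, these statements imply the constraints; for (ii), note that $\operatorname{lcm}(u,u+1)=u(u+1)$. So $\vartheta_m$ then implies $m\in W$. Conversely, if $m\in W$, then $\vartheta_m$ has a model in which $B_j=(b_j+\kappa_j\intg)\cap[0,n]$ for integers $b_j$ and $\kappa_j\ge1$.

\emph{Interpretation in clocks.} Put $k=l+2$. The clock $P_{l+1}$ will serve as a grid, and $P_{l+2}$ will mark every second cell. Given $s<t$ in $P_{l+1}$, the elements of $P_{l+1}$ cut $[s,t)$ into left-closed, right-open \emph{cells}. Call a cell \emph{marked} if it meets $P_{l+2}$. The formula $\psi_m(s,t)$ states that:
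\begin{enumerate}
\item $s<t$, both lie in $P_{l+1}$, and $[s,t]$ is disjoint from $E$;
\item the first cell is marked, and of any two adjacent cells exactly one is marked;
\item for $j\le l$, every marked cell contains at most one element of $P_j$, and every unmarked cell contains none;
\item $\vartheta_m$ holds in the ordered set of marked cells, where $B_j$ consists of the cells that meet $P_j$.
\end{enumerate}
This is first-order, since a cell can be represented by its left endpoint.

Suppose that $\psi_m(s,t)$ holds, and number the cells from $0$. The marked cells are those with even numbers. By (C1), all cells have the same length $a$, and for $j\le l$ consecutive elements of $P_j\cap[s,t)$ are at a constant distance $a_j$. The cell numbers of consecutive elements thus differ by $\lfloor a_j/a\rfloor$ or $\lfloor a_j/a\rfloor+1$. These differences are all even, hence all equal. So every $B_j$ is equally spaced, and $m\in W$.

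Suppose that $m\in W$, and take a model of $\vartheta_m$ as above. Apply (C2) with $L=2n+2$ and with $\rho_j+\delta_j\intg$ equal to
\[
1+2b_j+2\kappa_j\intg\quad(j\le l),\qquad \tfrac12+\intg\quad(j=l+1),\qquad 1+2\intg\quad(j=l+2).
\]
In this ideal picture, the grid points $\frac12$ and $2n+\frac32$ bound $2n+1$ cells that satisfy conditions 2--4. The points of all other clocks are at midpoints of cells. For small enough $\varepsilon$, the perturbation in (C2) therefore does not change which of these cells meet which clocks. The perturbed and rescaled copies of the two grid points satisfy $\psi_m$, and they can be taken arbitrarily large.
\qed
\end{proof}

For the next two lemmata, fix an irrational $\theta$ and an integer $k\ge1$. For $1\le j\le k$ and real $t\ge1$, put
\[
\sigma=\frac1{5(k+1)},\qquad a_j=\frac35-j\sigma\in\Bigl(\frac25,\frac35\Bigr),\qquad F_j(t)=\theta t+\frac{t^{-a_j}}{2\pi}.
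\]
The rate $F_j'(t)$ increases to $\theta$, and $F_j''(t)$ is a positive constant times $t^{-2-a_j}$. The $k$ rates drift at widely separated speeds, which allows us to adjust them one after another.

\begin{lemma}
\label{slopes}
Let $0<c_j<c_j'\le1/2$ and $0<\eta_j\le1$ for $1\le j\le k$. There are $\beta>0$ and arbitrarily large reals $N$ such that the following holds with $H=N^{4/5}$. There is an interval $J\subseteq[N,2N]$ of length at least $\beta N^\sigma H$, and for each $j$ there are coprime integers $p_j,q_j$, with
\begin{equation}
\label{good}
c_jH\le q_j\le c_j'H,\qquad \frac{\eta_j}{H}\le q_jF_j'(t)-p_j\le\frac{2\eta_j}{H}\quad\text{for all } t\in J.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be a large denominator of a convergent of $\theta$. Define $N$ by $Q=N^{4/5-\sigma/2}$, and put $K=N^{\sigma/4}$ and $D_j=N^{1-j\sigma}$ for $0\le j\le k$. Then
\[
H=QK^2,\qquad D_0=N,\qquad D_{j-1}=K^4D_j,\qquad D_k=N^\sigma H.
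\]
On $[N,2N]$, the function $F_j''$ lies between two positive constant multiples of $N^{-2-a_j}=1/(H^2D_j)$. Constants in this proof are independent of $Q$. Call $x\in\rel$ \emph{exceptional} if $|qx-p|\le1/(KQ)$ for some integers $p,q$ with $1\le q<Q$.

\smallskip
\emph{Step 1: the set of $t\in[N,2N]$ with $F_j'(t)$ exceptional has measure $O(N/K)$.}
For each reduced fraction $p/q$ with $1\le q<Q$, consider the open interval with centre $p/q$ and radius $1/(2qQ)$. These intervals are pairwise disjoint, because distinct fractions differ by at least $1/(qq')$. None contains $\theta$, by the choice of $Q$. The exceptional set is the union of their \emph{cores}, the concentric closed intervals that are shorter by the factor $2/K\le1/2$.

Put $\ell=N^{-1-a_j}$. Suppose that the core of an interval with centre $p/q$ and radius $R$ meets $[\theta-\ell,\theta+\ell]$. Then $R\le|\theta-p/q|\le\ell+R/2$. So $R\le2\ell$, and the whole interval lies in $[\theta-4\ell,\theta+4\ell]$. By disjointness, the exceptional points of $[\theta-\ell,\theta+\ell]$ have measure at most $16\ell/K$. Now $F_j'$ maps $[N,2N]$ into this interval, with derivative at least a constant times $\ell/N$. The claim follows.

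\smallskip
\emph{Step 2: there are many suitable fractions near a point that is not exceptional.}
Fix $j$ and a constant $\kappa>0$, and put $\omega=\kappa K^4/H^2$. Let $x$ be non-exceptional. The lattice
\[
\Lambda=\Bigl\{\Bigl(\frac qH,\frac{p-qx}{\omega H}\Bigr): p,q\in\intg\Bigr\}
\]
has determinant $1/(\kappa K^4)$. Dirichlet's theorem gives pairs $(p',q')$ and $(p'',q'')$ with
\[
1\le q'<Q,\quad |q'x-p'|\le\frac1Q,\qquad 1\le q''<KQ,\quad|q''x-p''|\le\frac1{KQ}.
\]
If $p'/q'=p''/q''$, the reduced form of this fraction would show that $x$ is exceptional. So the two pairs give independent vectors of $\Lambda$. As $\omega H=\kappa K^2/Q$, both have length $O(1/K)$.

Apply Lemma~\ref{primitive} to the rectangle $[c_j,c_j']\times[0,c_j/2]$. For large $Q$, it yields at least a positive constant times $K^4$ reduced fractions $p/q$ with $c_jH\le q\le c_j'H$ and $x\le p/q\le x+\omega/2$. To each we attach the interval
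\[
J_{p/q}=\Bigl[\frac pq+\frac{\eta_j}{qH},\ \frac pq+\frac{2\eta_j}{qH}\Bigr].
\]
It has length at least $\eta_j/H^2$ and, for large $Q$, lies in $[x,x+\omega]$. These intervals are pairwise disjoint, since any larger fraction in the list exceeds $p/q$ by at least $2/(qH)$.

\smallskip
\emph{Step 3: induction.}
Call an interval \emph{$j$-good} if (\ref{good}) holds on it for the index $j$ and some coprime $p_j,q_j$. This property passes to subintervals. We claim that for $0\le j\le k$ there is a constant $\beta_j>0$ such that, for all large $Q$, the interval $[N,2N]$ contains a family of intervals with disjoint interiors satisfying the following. Each is $i$-good for all $1\le i\le j$, each has length at least $\beta_jD_j$, and their total length is at least $\beta_jN$.

For $j=0$, take $[N,2N]$ itself. Given the family for $j-1$, cut its members into blocks of length exactly $\beta_{j-1}D_{j-1}$ and discard the remainders. The blocks have total length at least $\beta_{j-1}N/2$. Discard every block on whose entire left half $F_j'$ is exceptional. By Step~1 this costs $O(N/K)$, so for large $Q$ a total length of at least $\beta_{j-1}N/4$ remains.

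In each remaining block, choose a point of the left half at which $x=F_j'(t)$ is not exceptional. By the lower bound on $F_j''$, the image of the block under $F_j'$ contains $[x,x+\kappa K^4/H^2]$, where $\kappa>0$ is a constant. The preimages of the intervals $J_{p/q}$ from Step~2 are disjoint $j$-good subintervals of the block. By the upper bound on $F_j''$, each has length at least a constant times $D_j$. Their number is at least a constant times $K^4=D_{j-1}/D_j$, so they fill a fixed positive proportion of the block. This proves the claim, and any member of the family for $j=k$ can serve as $J$.
\qed
\end{proof}

We can now define the clocks. Put $\gamma=e^{2\pi\ii\theta}$, and for integers $n\ge1$ let
\begin{equation}
\label{distance}
\Delta_j(n)=n^{4/5}\,\bigl|\gamma^n(1+\ii n^{-a_j})-1\bigr|.
\end{equation}
Given an integer $n_0\ge1$, define subsets of $\nat$ by
\begin{gather*}
P_j=\{n\ge1:\Delta_j(n)<1\},\qquad P_j^+=\{n\ge1:\Delta_j(n)<4\},\\
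E=\{0,\dots,n_0-1\}\cup\bigcup_{j=1}^k(P_j^+\setminus P_j).
\end{gather*}

\begin{lemma}
\label{clocks}
If $n_0$ is large enough, then $E,P_1,\dots,P_k$ form a family of $k$ clocks.
\end{lemma}
\begin{proof}
Put $g_j(n)=2\pi n^{4/5}\|F_j(n)\|$. We have
\[
\gamma^n(1+\ii n^{-a_j})=e^{2\pi\ii F_j(n)}+O(n^{-2a_j})
\]
and $2a_j>4/5$. Hence $\Delta_j(n)=2n^{4/5}\sin(\pi\|F_j(n)\|)+o(1)$, and so
\begin{equation}
\label{compare}
\min(\Delta_j(n),5)-\min(g_j(n),5)\longrightarrow0\qquad(n\to\infty).
\end{equation}

\emph{Proof of (C1).} Fix $j$ and omit it from the notation. Since $a_j>2/5$, Taylor's theorem gives
\begin{equation}
\label{taylor}
F(x+u)=F(x)+uF'(x)+o(x^{-4/5})\qquad\text{uniformly for }0\le u\le15x^{4/5}.
\end{equation}
Let $x\in P$ be large, so that $g(x)\le1+o(1)$. By Dirichlet's theorem there is an integer $1\le q<7x^{4/5}$ with $\|qF'(x)\|\le x^{-4/5}/7$. By (\ref{taylor}), $g(x+q)\le1+2\pi/7+o(1)$, and hence $x+q\in P^+$. Thus every large $x\in P$ is followed by an element of $P^+$ within distance $7x^{4/5}$.

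Let $I$ be disjoint from $E$, and let $x<y<z$ be consecutive elements of $P\cap I$. Then $x\ge n_0$, and $x,y,z$ are also consecutive in $P^+$. So $z-x\le15x^{4/5}$ if $n_0$ is large. The integer $y'=x+z-y$ lies strictly between $x$ and $z$, and (\ref{taylor}) gives
\[
F(y')=F(x)+F(z)-F(y)+o(x^{-4/5}).
\]
Therefore $g(y')\le3+o(1)$, and $y'\in P^+$ if $n_0$ is large. This forces $y'=y$, that is, $y-x=z-y$.

\smallskip
\emph{Proof of (C2).} After halving $\varepsilon$ and perturbing the $\delta_j$, we may assume that the numbers $1/\delta_j$ are linearly independent over $\rat$. We choose constants in the following order.
\begin{itemize}
\item Put $\delta=1+\max_j\delta_j$ and $\varepsilon_1=\varepsilon/(2\delta)$. By Kronecker's theorem there is $L_0$ such that for every $w\in\rel^k$ some $u\in[0,L_0]$ satisfies $\|w_j-u/\delta_j\|<\varepsilon_1$ for all $j$.
\item Choose $0<\tau<\min(\varepsilon,1)$ with $L_0\bigl(1/\delta_j-1/(\delta_j+\tau)\bigr)<\varepsilon_1$ for all $j$.
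\item Put $c=1/(2\delta)$, $c_j=c\delta_j$, $c_j'=c(\delta_j+\tau)$, and $\zeta=\min_jc_j/(8\pi)$.
\item Choose $0<\eta_k\le1$ with $\zeta/(2\eta_k)\ge c(L_0+L)$, and put $\eta_j=\zeta\eta_{j+1}/4$ for $j<k$.
\end{itemize}
Take $N,H,J,p_j,q_j$ from Lemma~\ref{slopes}, with $N\geq n_0$ large. Put $h=cH$ and $\delta_j'=q_j/h$, so that $\delta_j\le\delta_j'\le\delta_j+\tau$.

Let $G_j(t)=q_jF_j(t)-p_jt$. On $J$ its derivative lies in $[\eta_j/H,2\eta_j/H]$. On any subinterval of $J$ of length $2H/\eta_j$, the function $G_j$ increases by at least $2$, and so runs through $[m_j,m_j+\zeta]$ for some integer $m_j$. It does so on an interval of length at least $\zeta H/(2\eta_j)$, which for $j<k$ equals $2H/\eta_{j+1}$. For large $N$, the length of $J$ is at least $2H/\eta_1$. Applying this observation for $j=1,\dots,k$ in turn, we obtain an interval
\[
I_0=[s_0,s_0+h(L_0+L)]\subseteq J
\]
on which $m_j\le G_j\le m_j+\zeta$ for all $j$.

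For an integer $n\in I_0$ we have
\[
F_j(n)=\frac{p_jn+m_j}{q_j}+\frac{G_j(n)-m_j}{q_j}.
\]
If $q_j$ divides $p_jn+m_j$, then $g_j(n)\le4\pi H\zeta/q_j\le1/2$. If not, then $\|F_j(n)\|\ge(1-\zeta)/q_j\ge1/H$, so $g_j(n)\ge2\pi>5$. As $p_j$ and $q_j$ are coprime, the first case holds exactly on a residue class $n_j+q_j\intg$. By (\ref{compare}), for large $N$,
\[
P_j\cap I_0=P_j^+\cap I_0=(n_j+q_j\intg)\cap I_0 .
\]
In particular, $I_0$ is disjoint from $E$.

It remains to adjust the phases. Put $w_j=\bigl((n_j-s_0)/h-\rho_j\bigr)/\delta_j'$, and take $u\in[0,L_0]$ as in the choice of $L_0$. By the choice of $\tau$ we have $\|w_j-u/\delta_j'\|<2\varepsilon_1$. With $s=s_0+hu$,
\[
\frac{n_j-s}{h}=\rho_j+\delta_j'\Bigl(w_j-\frac u{\delta_j'}\Bigr).
\]
The right-hand side is congruent modulo $\delta_j'$ to some $\rho_j'$ with $|\rho_j'-\rho_j|<2\varepsilon_1\delta=\varepsilon$. So $n_j+q_j\intg=s+h(\rho_j'+\delta_j'\intg)$. Since $[s,s+hL]\subseteq I_0$ and $s\ge N$, this proves (C2).
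\qed
\end{proof}

We now prove Theorem~\ref{hard}. Let $(v,A)$ be wild of rank $r$, let $\lambda$ be a rotating mode, and write $\gamma=\lambda/|\lambda|=e^{2\pi\ii\theta}$ with $\theta$ irrational. Take $k$ from Lemma~\ref{logic}, and take the clocks of Lemma~\ref{clocks}. By Lemma~\ref{forms} and (\ref{time}), the semialgebraic functions $\operatorname{Re}\nu$ and $\varphi_{\lambda,0}/|\varphi_{\lambda,0}|$ take the values $n$ and $\gamma^n$ at $A^nv$. Substitute them for $n$ and $\gamma^n$ in (\ref{distance}) and in the definitions of $P_j$ and $E$. All exponents are rational, so we obtain $k+1$ semialgebraic sets whose sets of visiting times are exactly $E,P_1,\dots,P_k$.

To bound their dimension, let $\xi_1,\dots,\xi_r$ be multiplicatively independent modes. For some $c\ge1$, the $c$-th power of every mode is a Laurent monomial in $\xi_1,\dots,\xi_r$. By (\ref{closed}), for $0\le b<c$ and large $n$ we have
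\[
A^{cn+b}v=\Psi_b(\xi_1^n,\dots,\xi_r^n,n),
\]
where $\Psi_b$ is a Laurent polynomial map with algebraic coefficients. The Zariski closure of the image of $\Psi_b$ is defined over the algebraic numbers and has dimension at most $r+1$. The real points of these closures, together with finitely many initial points of the orbit, form a semialgebraic set of intrinsic dimension at most $r+1$ that contains the orbit. Intersecting our $k+1$ sets with it does not change the visiting times. Let $\mathcal{T}$ be the resulting collection.

By Lemma~\ref{logic}, the characteristic word satisfies
\[
\forall s_0\ \exists s>s_0\ \exists t\colon\ \psi_m(s,t)
\]
if and only if $m\in W$. This sentence defines a prefix-independent language, because $\psi_m(s,t)$ depends only on the factor between positions $s$ and $t$. Translating it into LTL completes the proof of Theorem~\ref{hard}.

\subsection{Second hardness result}
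It suffices to exhibit small wild systems. For part (a), take
\[
M=\frac1{64}\begin{bmatrix}
32&64&0&0&0\\
12&0&64&0&0\\
16&0&0&64&0\\
3&0&0&0&64\\
1&0&0&0&0
\end{bmatrix},\qquad \mu=\mathbf{e}_5 .
\]
The transition graph is strongly connected and has a self-loop, so the chain is ergodic. The orbit begins with $\mathbf{e}_5,\mathbf{e}_4,\dots,\mathbf{e}_1$, followed by the first column of $M$. Hence the minimal polynomial is
\[
X^5-\tfrac12X^4-\tfrac3{16}X^3-\tfrac14X^2-\tfrac3{64}X-\tfrac1{64}=(X-1)\bigl(X^2+\tfrac14X+\tfrac18\bigr)^2 .
\]
The modes are $1$ and the repeated pair $\lambda,\bar\lambda=(-1\pm\ii\sqrt7)/8$. The number $\lambda/\bar\lambda+\bar\lambda/\lambda=-3/2$ is not an algebraic integer, so $\lambda$ is rotating. The chain is therefore wild, with rank $2$ and dynamical dimension $4$, and Theorem~\ref{hard} applies. The targets lie in $\rel^5$, so their linear dimension is at most $5$.

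For part (b), let $A$ be the companion matrix of $(X^2-\frac65X+1)^2$, and let $v=\mathbf{e}_1$. The modes $(3\pm4\ii)/5$ are repeated, and they are rotating because they have modulus $1$ and are not algebraic integers. Their product is $1$, so the rank is $1$. Theorem~\ref{hard} applies again, and this completes the proof of Theorem~\ref{five}.

\section{Discussion}
\label{discussion}
The two ingredients of a wild system play separate roles. A repeated mode lets a target read the current time, and a rotating mode lets it read an irrational rotation. Model checking is decidable if either is missing. If both are present it is undecidable, and the proof uses no Diophantine property of the angle other than irrationality.

The classification also measures the benefit of stochasticity. In a general LDS a rotating mode can lie on the unit circle, and the time and the angle then fit on a surface. In a Markov chain a rotating mode must decay, so its modulus occupies a third dimension. This is why two-dimensional targets are decidable for Markov chains and undecidable for general systems.

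Our results have two limitations. First, the targets in Theorem~\ref{hard} are non-linear, and the formulas express more than reachability. The theorem therefore does not settle Positivity for recurrences with repeated roots, nor model checking of five-state chains against polyhedra. Second, we give no complexity bound for Theorem~\ref{main}, since the algorithms we cite for Theorem~\ref{recent} rely on unbounded proof search.

\begin{thebibliography}{99}

\bibitem{source}
R.~Aghamov, C.~Baier, T.~Karimov, J.~Nieuwveld, J.~Ouaknine, J.~Piribauer, and M.~Vahanwala.
Model checking Markov chains as distribution transformers. arXiv preprint, June 2024.

\bibitem{AAGT}
M.~Agrawal, S.~Akshay, B.~Genest, and P.~S. Thiagarajan.
Approximate verification of the symbolic dynamics of Markov chains. \emph{J.~ACM}, 62(1), 2015.

\bibitem{AKKOW}
S.~Almagor, T.~Karimov, E.~Kelmendi, J.~Ouaknine, and J.~Worrell.
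Deciding $\omega$-regular properties on linear recurrence sequences. \emph{Proc.\ ACM Program.\ Lang.}, 5(POPL), 2021.

\bibitem{Baccetti}
F.~Baccetti.
The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319, 2026.

\bibitem{BV}
P.~Bacik and A.~Varonka.
On the subspace orbit problem and the simultaneous Skolem problem. arXiv:2601.18349, 2026.

\bibitem{BK}
C.~Baier and J.-P. Katoen.
\emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{SkolemDec}
Decidability of the Skolem problem for integer linear recurrence sequences. arXiv:2612.20482, 2026.

\bibitem{DG}
V.~Diekert and P.~Gastin.
First-order definable languages. In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 2008.

\bibitem{EPSW}
G.~Everest, A.~van~der Poorten, I.~Shparlinski, and T.~Ward.
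\emph{Recurrence Sequences}. American Mathematical Society, 2003.

\bibitem{HW}
G.~H. Hardy and E.~M. Wright.
\emph{An Introduction to the Theory of Numbers}. Oxford University Press, 6th edition, 2008.

\bibitem{HeJian}
K.~He and W.~Jian.
Effective noncancellation and positivity for simple linear recurrences. arXiv:2612.20630, 2026.

\bibitem{Huxley}
M.~N. Huxley.
\emph{Area, Lattice Points, and Exponential Sums}. Oxford University Press, 1996.

\bibitem{power}
T.~Karimov, E.~Kelmendi, J.~Nieuwveld, J.~Ouaknine, and J.~Worrell.
The power of Positivity. In \emph{LICS}, 2023.

\bibitem{survey}
T.~Karimov, E.~Kelmendi, J.~Ouaknine, and J.~Worrell.
What's decidable about discrete linear dynamical systems? arXiv:2206.11412, 2022.

\bibitem{loops}
T.~Karimov, E.~Lefaucheux, J.~Ouaknine, D.~Purser, A.~Varonka, M.~A. Whiteland, and J.~Worrell.
What's decidable about linear loops? \emph{Proc.\ ACM Program.\ Lang.}, 6(POPL), 2022.

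\bibitem{rich}
T.~Karimov, J.~Nieuwveld, and J.~Ouaknine.
Rich sequences and decidability of arithmetic theories. arXiv:2609.20415, 2026.

\bibitem{KVAK}
V.~A. Korthikanti, M.~Viswanathan, G.~Agha, and Y.~Kwon.
Reasoning about MDPs as transformers of probability distributions. In \emph{QEST}, 2010.

\bibitem{KA}
Y.~Kwon and G.~Agha.
Linear inequality LTL (iLTL): a model checker for discrete time Markov chains. In \emph{ICFEM}, 2004.

\bibitem{Masser}
D.~W. Masser.
Linear relations on algebraic groups. In \emph{New Advances in Transcendence Theory}. Cambridge University Press, 1988.

\bibitem{Mat}
Yu.~V. Matiyasevich.
\emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Matveev}
E.~M. Matveev.
An explicit lower bound for a homogeneous rational linear form in the logarithms of algebraic numbers.~II. \emph{Izv.\ Math.}, 64(6):1217--1269, 2000.

\bibitem{OW}
J.~Ouaknine and J.~Worrell.
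Positivity problems for low-order linear recurrence sequences. In \emph{SODA}, 2014.

\bibitem{Robinson}
J.~Robinson.
Definability and decision problems in arithmetic. \emph{J.~Symbolic Logic}, 14(2):98--114, 1949.

\bibitem{Schmidt}
W.~M. Schmidt.
\emph{Diophantine Approximation}. Lecture Notes in Mathematics 785. Springer, 1980.

\bibitem{noisy}
M.~Vahanwala.
Model checking for noisy toric words. arXiv:2610.23463, 2026.

\end{thebibliography}
\end{document}
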